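# Alternating Minimization for Matrix Completion Can Fail from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** In its plain form, alternating least squares for matrix completion starts from a random point and reuses one sample in every step. The variants with standard recovery guarantees add a spectral initialization, fresh samples, and some control on the coherence of the iterates. These additions are usually regarded as devices of the analysis. We show that they cannot all be removed. For every polynomial aspect ratio, we exhibit an $m\times n$ matrix of rank one, with all entries in $[1,2]$, on which the plain algorithm fails with high probability given $n\exp(\log^{1/10}n)$ random entries. Its relative error stays large forever. In particular, no bound of the form $n\,\mathrm{polylog}(n)$ holds.

The same algorithm succeeds on the same matrix if the sample is split into pieces that are used once each. We also show that $n\exp(O(\sqrt{\log n}))$ entries suffice for the plain algorithm on matrices of this kind, so its sample complexity for them is $n\exp(\log^{\Theta(1)}n)$. The failure is caused by a slow growth of coherence during the iterations in which the signal is still too weak to matter.

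## 1 Introduction

Alternating least squares (ALS) is among the most widely used methods for recovering a low-rank matrix from a few of its entries. Let $M$ be an unknown $m\times n$ matrix of rank $k$, where $m\le n$, and let $\Omega$ be the set of observed positions. ALS maintains two factors with $k$ columns each and repeats the updates

$$Y_t=\arg\min_Y\sum_{(i,j)\in\Omega}\big(M_{ij}-(X_tY^\top)_{ij}\big)^2,\qquad X_{t+1}=\arg\min_X\sum_{(i,j)\in\Omega}\big(M_{ij}-(XY_t^\top)_{ij}\big)^2 .$$

By *plain ALS* we mean these updates and nothing else. One factor is initialized with independent standard Gaussian entries, and every step uses all of $\Omega$.

Jain, Netrapalli and Sanghavi [JNS13], Keshavan [Kes12] and Hardt [Har14] proved recovery guarantees for modified versions of ALS. They need $n\cdot\mathrm{poly}(k,\mu,\kappa,\log n)$ random entries, where $\mu$ is the coherence of $M$ and $\kappa$ is its condition number. Hardt's algorithm departs from plain ALS in three ways. It starts from a spectral estimate, it draws a fresh sample for every least squares step, and it perturbs the iterates to keep them incoherent. Hardt leaves open how the iteration behaves from a random start.

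There is good reason to expect that the modifications are unnecessary. Practitioners reuse their samples, and sample splitting is commonly described as wasteful and artificial [JN15, DC20]. Random initialization provably works for ALS in rank-one matrix sensing [LS23], and for gradient descent in matrix completion [KC23, MF24]. It is therefore natural to conjecture that plain ALS also recovers every incoherent matrix from $n\cdot\mathrm{poly}(k,\mu,\kappa,\log n)$ entries. We disprove this conjecture already for $k=\kappa=1$ and $\mu\le4$.

### 1.1 Our results

Fix $\varepsilon\in(0,1/2)$ and assume throughout that

$$n^{\varepsilon}\le m\le n^{1-\varepsilon}.$$

Each entry is observed independently with probability $p=d/m$, so the expected sample size is $dn$. We write $C$ for a sufficiently large constant depending only on $\varepsilon$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, over the sample and the starting point. The three theorems below hold whichever factor is initialized.

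**Theorem 1.1.** *Let $\log^Cn\le d\le\exp(\log^{1/10}n)$. There is an $m\times n$ matrix $M$ of rank one, with all entries in $[1,2]$, such that with high probability the iterates of plain ALS satisfy*

$$\|X_tY_t^\top-M\|_F\ \ge\ d^{1/3}\,\|M\|_F\qquad\text{for all }t\ge\log n .$$

The matrix is explicit. It is the all-ones matrix with a $1/(d\log^4d)$ fraction of its rows multiplied by distinct numbers between $\sqrt2$ and $2$. Nuclear norm minimization recovers it from $O(n\log n)$ entries [Hari26, YCT+26]. The theorem thus separates plain ALS from convex relaxation by a factor larger than any power of $\log n$. Padding with zeros gives the same separation for square matrices.

**Corollary 1.2.** *There is an $n\times n$ matrix of rank one and coherence $\mu=\Theta(n^\varepsilon)$ to which plain ALS, with high probability, does not converge given $\Theta(\mu n\exp(\log^{1/10}n))$ random entries.*

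**Sample splitting.** Call a rank-one matrix *bounded* if it equals $uv^\top$ with $|u_i|,|v_j|\in[1,2]$ for all $i,j$. The matrix of Theorem 1.1 is bounded. With fresh samples the failure disappears.

**Theorem 1.3.** *Let $M$ be bounded, let $\log^Cn\le d\le n^{1/C}$ and let $2^{-n}\le\delta\le1$. Run ALS from a Gaussian start, with an independent sample in each least squares step. With high probability, $\|X_tY_t^\top-M\|_F\le\delta\|M\|_F$ after $t=O(\log(n/\delta))$ iterations.*

A sample of rate $p$ can be split into $\ell$ independent samples of rate $p/\ell$ [Har14]. Take $d=\exp(\log^{1/10}n)$ and the matrix of Theorem 1.1. Then ALS reaches any inverse polynomial accuracy when it uses a small part of the data in each step, and it fails when it uses all of the data in each step. So a guarantee proved under resampling can be false for the algorithm that it is meant to explain.

**When plain ALS succeeds.** The *coherence* of $u\in\mathbb R^m$ is $\mu(u)=m\max_iu_i^2/\sum_iu_i^2$. Our analysis identifies the coherence of a high entrywise power of $u$ as the relevant quantity for plain ALS. Put $T=\lceil4\log n/\log d\rceil$, and let $u^{\circ2T}$ be the vector with entries $u_i^{2T}$.

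**Theorem 1.4.** *Let $M=uv^\top$ be bounded, and suppose that $(\mu(u^{\circ2T})\log n)^C\le d\le n^{1/C}$. With high probability, plain ALS satisfies $\|X_tY_t^\top-M\|_F\le Ce^{-(t-T)/C}\|M\|_F$ for all $t>T$.*

If the entries of $u$ are drawn uniformly from $[1,2]$, then $\mu(u^{\circ 2T})=O(\log n)$ with high probability, and $n\,\mathrm{polylog}(n)$ entries suffice. For every bounded matrix we have $\mu(u^{\circ2T})\le16^T$, so $d=\exp(O(\sqrt{\log n}))$ suffices. Together with Theorem 1.1, this places the worst-case sample complexity of plain ALS on bounded matrices between

$$n\exp(\log^{1/10}n)\qquad\text{and}\qquad n\exp\big(O(\log^{1/2}n)\big).$$

**Remark on the assumptions.** Our proof needs an aspect ratio of at least $n^\varepsilon$, where $\varepsilon$ may be arbitrarily small. We do not settle the case of square matrices with bounded coherence, nor the exact exponent between $1/10$ and $1/2$. The hard matrix depends on $d$. The results concern unregularized least squares, and they are asymptotic. We make no claim about how often the failure occurs at moderate sizes.

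## 2 Proof overview and techniques

For rank one, both updates have closed forms, shown in Figure 1.

> **Input:** The entries of $M$ on $\Omega$ and a Gaussian vector $X_0\in\mathbb R^m$.
>
> For $t=0,1,2,\dots$:
> 1. $Y_{t,j}\leftarrow\sum_{i:(i,j)\in\Omega}M_{ij}X_{t,i}\,\big/\sum_{i:(i,j)\in\Omega}X_{t,i}^2$ for each column $j$.
> 2. $X_{t+1,i}\leftarrow\sum_{j:(i,j)\in\Omega}M_{ij}Y_{t,j}\,\big/\sum_{j:(i,j)\in\Omega}Y_{t,j}^2$ for each row $i$.
>
> *Figure 1: Plain ALS for rank one, with $0/0=0$. If the column factor is initialized instead, $X_0$ is obtained from it by step 2.*

**The sign-averaged iteration.** A random start has correlation about $m^{-1/2}$ with $u$, and each iteration multiplies this correlation by about $d$. So the signal has no visible effect for roughly $\log n/\log d$ iterations. During this time every coordinate feeds back on itself, because it is refitted to the same observations that it has just helped to fit. We describe this phase by averaging the update over the signs of the coordinates. The magnitudes then evolve like competing populations in which row $i$ has fitness $u_i^2$.

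**Growth of coherence.** Let $s$ be the size of an ordinary coordinate. A row with larger fitness grows geometrically until its coordinate reaches $\sqrt d\,s$. At that point it dominates the columns in which it is observed, and its growth almost stops. This alone does not cause failure.

However, two such rows occasionally share a column, and then the fitter one is pushed up and the other is pushed down. We use many distinct fitness values. The special rows then keep spreading apart on a logarithmic scale, while the ordinary rows support them from below. After $\mathrm{polylog}(d)$ iterations, many special coordinates of both signs exceed $d^3s$ in magnitude. This is proved in Section 3.

**The least squares update as a power iteration.** Near the sign-averaged trajectory, the derivative of the true update is a rank-one operator of norm about $d$, plus a much smaller term. The deviation from that trajectory therefore evolves like a noisy power iteration. Section 4 shows that the deviation stays small for long enough, and that it points along the signal when it finally becomes large.

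**A trap.** In the next step all ordinary coordinates become comparable and take the same sign, say positive. Suppose they equal $\sigma$, and suppose a special coordinate equals $-R$ with $R\gg d\sigma$. A direct calculation shows that its next value is about $-(R+d\sigma/u_i)$. So it moves further from its correct value. Section 5 shows that this situation persists forever, whatever the other special rows do.

### 2.1 Further discussion of related work

Viewing ALS as a noisy power method is due to [JNS13] and was developed in [Har14], where the coherence of the iterates is a central concern. Theorem 1.1 shows that loss of incoherence is a real obstacle for the algorithm. Sun and Luo [SL16] analyze alternating minimization without resampling, using a spectral start and a penalty on large rows. A similar penalty appears in the landscape analysis of Ge, Lee and Ma [GLM16]. Later fast algorithms [HW14, JN15, KLL+23, CLY26] improve the dependence on the rank and condition number by moving further away from plain ALS. See [CLC19] for a survey.

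Gamarnik and Misra [GM16] prove convergence of rank-one alternating minimization for positive matrices from a positive start, by relating it to repeated averaging. Lemma 5.2 is a robust form of their argument. It is also known that low-rank approximation with missing data can have unbounded minimizing sequences [GG11]. Our contribution is to show that a random start enters a trap with probability tending to one, for noiseless, incoherent and uniformly sampled data.

We borrow three further ideas. Chen, Chi, Fan and Ma [CCFM19] use random signs to analyze a random start in phase retrieval. Lemma 4.4 compares two nearby trajectories, as in the saddle point analysis of Jin et al. [JGN+17]. The symmetrization in Lemma 3.2 is the calculation behind Fisher's fundamental theorem of natural selection.

### 2.2 Preliminaries and notation

Let $\eta>0$ be sufficiently small in terms of $\varepsilon$, and put

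$$D=pn,\qquad K=d^\eta,\qquad \nu=n^{-\varepsilon/3},\qquad r=\lceil6/\varepsilon\rceil .$$

Taking $C\ge2/\eta$, we may assume that $\log n\le\sqrt K$ and $d\le n^\eta$. We always take $n$ sufficiently large.

Implied constants, and the positive constant $c$, depend only on $\varepsilon$. The value of $c$ may change from line to line. We write $f\asymp g$ if $f/g$ lies between two positive constants. The notation $\tilde O(\cdot)$ hides a power of $K$ with an absolute exponent. All estimates are uniform in the row, column and time indices. A probability is *negligible* if it is $n^{-\omega(1)}$.

For vectors, $\langle a,b\rangle$ is the *average* of $a_ib_i$, and $\|a\|=\langle a,a\rangle^{1/2}$. Operator norms $\|\cdot\|$ refer to this norm, while $\|\cdot\|_2$ is the usual spectral norm. Products and quotients of vectors are entrywise.

**The update map.** Let $M=uv^\top$ be bounded. The Gaussian start is invariant under sign changes, so we may assume that $u,v>0$. Put $w_i=u_i^2$. Let $S_j$ be the set of rows observed in column $j$, and write $j\sim i$ if $i\in S_j$. Define

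$$B_j(x)=\sum_{l\in S_j}x_l^2,\qquad y_j(x)=\frac{\sum_{l\in S_j}u_lx_l}{B_j(x)},\qquad [f]_i=\frac{\sum_{j\sim i}v_j^2f_j}{\sum_{j\sim i}v_j^2}.$$

Writing $x_t$ for $X_t$, Figure 1 says that $Y_t=v\,y(x_t)$ and $x_{t+1}=F(x_t)$, where

$$F(x)_i=u_i\,\frac{[y(x)]_i}{[y(x)^2]_i}.\tag{1}$$

Note that $F(ax)=aF(x)$ for every scalar $a\ne0$.

**The two settings.** We partition the rows into *ordinary* rows $L$ and *special* rows $H$. For Theorem 1.1 we take

$$\beta=\log^{-4}d,\qquad H=\{1,\dots,\lceil\beta/p\rceil\},\qquad v=\mathbf 1,\qquad w_i=\begin{cases}2+2i/|H|&i\in H,\\ 1&i\in L.\end{cases}\tag{2}$$

For Theorem 1.4 we take $H=\emptyset$ and $\beta=0$. In both settings $\beta=o(1)$ and

$$\max_{i\in L}w_i^{2t}\le\frac Km\sum_{i\in L}w_i^{2t}\qquad\text{for all }t\le T.\tag{3}$$

Indeed, this holds for $t=T$, and the ratio of the maximum to the average is nondecreasing in $t$.

A column is *clean* if $S_j\cap H=\emptyset$. Let $P$ be the matrix with zero diagonal and entries $P_{il}=|\{j:i,l\in S_j\}|/(dD)$ for $i\neq l$. Let $P_0$ be the $L\times L$ matrix defined in the same way from the clean columns. The next lemma is proved in Appendix A.1, and we assume its conclusions from now on.

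**Lemma 2.1.** *The following hold with high probability.*

1. *Every row is observed in $(1+o(1))D$ columns. Every column has $|S_j|=(1+o(1))d$ and $|S_j\cap H|\le\log n$.*
2. *Every row $i$ satisfies $\sum_{j\sim i}|(S_j\cap H)\setminus\{i\}|=O(\beta D)$.*
3. *The indicator matrix of $\Omega$ satisfies $\|\Omega-p\mathbf 1\mathbf 1^\top\|_2=O(\sqrt{D\log n})$.*
4. *The row sums of $P$ are $1+o(1)$. Every entry of $P^r$ and of $P_0^r$ is $(1+o(1))/m$.*

In particular, all but an $O(\beta)$ fraction of the columns are clean. The same is true of the columns observed in any one ordinary row.

## 3 Growth of coherence in the sign-averaged iteration

Let $S$ be a random set containing each row independently with probability $p$. Let $\mathbb E_i$ denote expectation conditioned on $i\in S$. Given $z\in\mathbb R^m$ with nonzero entries, put

$$B=\sum_{l\in S}z_l^2,\qquad\lambda_l=z_l^2/B,\qquad\bar w=\sum_{l\in S}\lambda_lw_l .$$

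Consider $y=\sum_{l\in S}u_lz_l/B$, with $i\in S$. Averaging over the signs of the coordinates other than $z_i$ turns $y$ into $u_iz_i/B$ and turns $y^2$ into $\bar w/B$. In view of (1), we define the *sign-averaged iteration* by

$$z_{t+1,i}=g_i(z_t)\,z_{t,i},\qquad g_i=\frac{w_i\,\mathbb E_i[1/B]}{\mathbb E_i[\bar w/B]}\in[1/4,4].\tag{4}$$

We start it from $z_0=\xi$ or from $z_0=u\xi$, where $\xi$ is a standard Gaussian vector independent of $\Omega$. The gains $g_i$ depend only on magnitudes. Hence the magnitudes $(|z_{t,i}|)_{t,i}$, the signs and $\Omega$ are mutually independent, and the signs are uniform and never change.

With high probability $n^{-2}\le|\xi_i|\le\sqrt{3\log n}$ for all $i$. Since $4^T=n^{o(1)}$, we then have $n^{-3}\le|z_{t,i}|\le n$ for $t\le T+1$. All integrands below are therefore polynomially bounded, and all denominators are at least inverse polynomial. So we may discard events of negligible probability inside expectations.

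Put $s_t^2=\frac1m\sum_{i\in L}z_{t,i}^2$. Call $S$ *typical* at time $t$ if

$$|S|\le2d\qquad\text{and}\qquad\Big|\sum_{l\in S\cap L}z_{t,l}^2-ds_t^2\Big|\le d^{3/4}s_t^2 .$$

Suppose that $|z_{t,l}|\le Ks_t$ on $L$. Then Bernstein's inequality shows that $S$ is typical except with negligible probability, even when conditioned to contain one or two given rows. The next lemma verifies this supposition.

**Lemma 3.1.** *With high probability, $|z_{t,i}|\le Ks_t$ for all $i\in L$ and $t\le T$.*

*Proof.* We show by induction that there are scalars $c_t$ with

$$z_{t,i}=\big(1+O(tK^2/d)\big)\,c_tw_i^tz_{0,i}\qquad(i\in L).\tag{5}$$

By (3) and concentration of weighted chi-square sums, with high probability $\sum_Lw_i^{2t}\xi_i^2\ge\frac12\sum_Lw_i^{2t}$ for all $t\le T$. As $TK^2/d=o(1)$, equations (3) and (5) then give $z_{t,i}^2=O(K\log n)s_t^2$. This is the claimed bound at time $t$.

For the inductive step, note that $S\cup\{i\}$ has the law of $S$ conditioned on $i\in S$. Adding $i\in L$ to a typical set changes $1/B$ and $\bar w/B$ by factors $1+O(K^2/d)$. Hence

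$$g_i=\big(1+O(K^2/d)\big)\,w_i\,\frac{\mathbb E[\mathbf 1_{\rm typical}/B]}{\mathbb E[\mathbf 1_{\rm typical}\,\bar w/B]}.$$

The last fraction does not depend on $i$, so (5) holds at time $t+1$. ∎

The special rows behave very differently. The following lemma is the source of the counterexample.

**Lemma 3.2 (Growth of coherence).** *In setting (2), there is $t_{\min}=O(\log^8d)$ such that the following holds with high probability. For every $t$ with $t_{\min}\le t\le T$, at least $|H|/(3\log n)$ special rows satisfy $z_{t,i}\ge d^3s_t$, and at least that many satisfy $z_{t,i}\le-d^3s_t$.*

*Proof.* Put $q=\log d$. Define the *height* of a special row, and a potential, by

$$h_{t,i}=\log\frac{|z_{t,i}|}{\sqrt d\,s_t},\qquad\Phi_t=\frac1{|H|}\sum_{i\in H}w_i^2h_{t,i}.$$

Ordinary rows have $w_i=1\le\bar w$, so $s_{t+1}\le s_t$. Therefore $h_{t+1,i}\ge h_{t,i}+\log g_i$. Also, a height changes by at most $\log16<3$ in one step.

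*The drift of one row.* Fix $t$, drop it from the notation, and let $i\in H$. The inequality $\log g\ge1-1/g$ gives

$$w_i\log g_i\ \ge\ w_i-\frac{\mathbb E_i[\lambda_i\bar w]}{\mathbb E_i\lambda_i}=\frac{U_i+I_i}{\mathbb E_i\lambda_i},$$

where

$$U_i=\mathbb E_i\sum_{l\in S\cap L}\lambda_i\lambda_l(w_i-1),\qquad I_i=\mathbb E_i\sum_{l\in S\cap H}\lambda_i\lambda_l(w_i-w_l).$$

Let $\pi_i=z_i^2/(z_i^2+ds^2)$. On typical sets, $\lambda_i=O(\pi_i)$. With probability $1-O(\beta)$ we also have $S\cap H=\{i\}$, in which case $\lambda_i\asymp\pi_i$ and $1-\lambda_i\asymp1-\pi_i$. It follows that

$$\mathbb E_i\lambda_i\asymp\pi_i,\qquad1-\mathbb E_i\lambda_i=O(1-\pi_i+\beta),\qquad U_i\ge c\pi_i(1-\pi_i),\qquad I_i=O(\beta\pi_i).$$

In particular, $I_i/\mathbb E_i\lambda_i=I_i+O(\beta(1-\pi_i)+\beta^2)$. Since $\beta=o(1)$, we obtain

$$w_i\log g_i\ \ge\ c(1-\pi_i)+I_i-O(\beta^2).\tag{6}$$

Thus a row of nonpositive height always rises, and so $h_{t,i}\ge\min\{h_{0,i},-2\}$. With high probability the initial heights are all negative and have average $-q/2+O(1)$. Hence, at every time $t\le T$, the negative parts of the heights have average at most $q$, and all heights are at most $3T$.

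*The drift of the potential.* Symmetrizing in $i$ and $l$ gives

$$\sum_{i\in H}w_iI_i=\frac1{2p}\,\mathbb E\sum_{i,l\in S\cap H}\lambda_i\lambda_l(w_i-w_l)^2\ \ge\ 0.\tag{7}$$

We claim that

$$\Phi_t\le100q\quad\Longrightarrow\quad\Phi_{t+1}\ge\Phi_t+cq^{-7}.\tag{8}$$

If at least a quarter of the special rows have nonpositive height, then (6) and (7) give $\Phi_{t+1}-\Phi_t\ge c$, and we are done.

Assume otherwise. Since $4\le w_i^2\le16$, the positive parts of the heights have average at most $(100q+16q)/4=29q$. By Markov's inequality, at least half of the special rows have height in $[0,116q]$. Divide this interval into $O(q)$ bins of length at most one, and let bin $b$ contain $N_b$ rows. The weights are distinct multiples of $2/|H|$. So the sum of $(w_i-w_l)^2$ over pairs in bin $b$ is at least $c(N_b^4-N_b^2)/|H|^2$. By convexity, and since $|H|\ge n^{\varepsilon/2}$,

$$\sum_b\ \sum_{i,l\text{ in bin }b}(w_i-w_l)^2\ \ge\ c|H|^2q^{-3}.$$

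Let $i\ne l$ lie in the same bin. With probability at least $p^2/2$, the set $S$ is typical and $S\cap H=\{i,l\}$. On this event $\lambda_i\lambda_l\ge c$. So (7) is at least $cp|H|^2q^{-3}$, and (6) gives

$$\Phi_{t+1}-\Phi_t\ \ge\ c\beta q^{-3}-O(\beta^2)=cq^{-7}-O(q^{-8}).$$

This proves (8).

*Conclusion.* We have $\Phi_0\ge-16q$, and one step changes $\Phi$ by $O(1)$. By (8), the potential exceeds $100q$ within $O(q^8)$ steps, and it stays above $99q$ from then until time $T$. Rows of height at most $3q$ contribute at most $48q$ to $\Phi_t$. So the fraction of rows of height above $3q$ is at least $51q/(48T)\ge1/\log n$. These rows satisfy $|z_{t,i}|\ge d^3s_t$.

This set of rows is determined by the magnitudes, which are independent of the signs. By Hoeffding's inequality and a union bound over $t$, each sign occurs on at least a third of it. ∎

## 4 The least squares update as a power iteration

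We measure the deviation of row $i$ from $z_{t,i}$ in units of

$$\rho_{t,i}=s_t\quad(i\in L),\qquad\rho_{t,i}=\big(s_t^2+z_{t,i}^2/d\big)^{1/2}\quad(i\in H).$$

By (4) we have $\rho_{t+1,i}\asymp\rho_{t,i}$. If $S_j$ is typical at time $t$, then

$$B_j(z_t)\ge d\rho_{t,i}^2/2\ \ \text{for all }i\in S_j,\qquad\sum_{l\in S_j}\rho_{t,l}^2=O(B_j(z_t)).\tag{9}$$

The next lemma says that the sign-averaged trajectory is almost a trajectory of $F$. It is proved in Appendix A.2. We assume its conclusions, and those of Lemma 3.1, from now on. The rest of Sections 4 and 5 is deterministic.

**Lemma 4.1.** *With high probability the following hold for all $t\le T$, all rows $i$ and all columns $j$.*

1. *The set $S_j$ is typical, $|y_j(z_t)|\le K/\sqrt{B_j(z_t)}$, and $\big|\sum_{l\in S_j\cap L}u_lz_{t,l}\big|\le K\sqrt d\,s_t$.*
2. *We have $[y(z_t)^2]_i\asymp1/(d\rho_{t,i}^2)$ and $|F(z_t)_i-z_{t+1,i}|\le\nu\rho_{t+1,i}$.*

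### 4.1 Linearizing the update

Call $x$ *close at time $t$* if $\|(x-z_t)/\rho_t\|_\infty\le K^2/d$. Let $u_L$ be the vector $u$ with its special coordinates set to zero.

**Lemma 4.2.** *There is $\Lambda=\tilde O(1)$, with $\Lambda\ge1$, such that the following holds. If $x$ and $\hat x$ are close at time $t\le T$, then*

$$\frac{F(x)-F(\hat x)}{\rho_{t+1}}=J\,\frac{x-\hat x}{\rho_t}$$

*for a matrix $J$ with these properties.*

1. *We have $J=d\,f\langle f',\cdot\rangle+E$, where $\|E\|\le\Lambda$, $\|f-\phi\|=o(1)$ and $\|f'-u_L\|=o(1)$. Here $\phi$ vanishes on $H$, and $\phi_i\asymp1$ on $L$.*
2. *Entrywise, $|J|\le\Lambda(I+dP)$.*
3. *For every $\delta$ we have $\|J\delta-dQ\delta\|_\infty\le\Lambda\sqrt d\,\|\delta\|_\infty$. Here $Q$ has absolute row sums $O(1)$, and $Q_{il}=0$ for $l\in H$. On $L\times L$, the matrix $Q$ is nonnegative, has row sums $\asymp1$, and satisfies $Q_{il}=O(P_{il})$.*

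*Proof.* The set of close points is convex. We take $J$ to be the average of the rescaled Jacobian of $F$ along the segment from $\hat x$ to $x$.

Consider any close point $x$. Write $z=z_t$, $s=s_t$, $B_j=B_j(z)$, $y=y(x)$ and $x'=F(x)$. By (9), the restriction of $x-z$ to $S_j$ has Euclidean length $\tilde O(1/d)\sqrt{B_j}$. Hence

$$B_j(x)=(1+\tilde O(1/d))B_j,\qquad|y_j-y_j(z)|=\tilde O(d^{-1/2})/\sqrt{B_j}.$$

By (9) and Lemma 4.1, it follows that

$$[y^2]_i=(1+\tilde O(d^{-1/2}))\,[y(z)^2]_i,\qquad [y]_i=[y(z)]_i+\tilde O\big(1/(d\rho_{t,i})\big).$$

So $|x_i'|=\tilde O(s)$ on $L$. For all rows, Cauchy–Schwarz gives $|x'_i|\le u_i[y^2]_i^{-1/2}=O(\sqrt d\rho_{t,i})$. Consequently, for $i\in S_j$, the products $x_iy_j$ and $x_i'y_j$ are $\tilde O(d^{-1/2})$ if $i\in L$ and $\tilde O(1)$ if $i\in H$.

Differentiating the two least squares steps shows that the rescaled Jacobian equals $A'A$. Both factors are supported on the observed positions, where

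$$A_{jl}=\frac{(u_l-2x_ly_j)\,\rho_{t,l}\sqrt{B_j}}{B_j(x)},\qquad A'_{ij}=\frac{v_j^2\,(u_i-2x_i'y_j)}{\rho_{t+1,i}\sqrt{B_j}\,\sum_{j'\sim i}v_{j'}^2y_{j'}^2}.$$

All entries satisfy $A_{jl}=\tilde O(d^{-1/2})$ and $A'_{ij}=\tilde O(\sqrt d/D)$. This proves item 2.

Put $\omega_j=s\sqrt{d/B_j}$. This number is at most $1+o(1)$, and it equals $1+o(1)$ on clean columns. For ordinary rows $i$ and $l$,

$$A_{jl}=\frac{\omega_ju_l+\tilde O(d^{-1/2})}{\sqrt d},\qquad A'_{ij}=\frac{\sqrt d}D\Big(\psi_iv_j^2\omega_j+\tilde O(d^{-1/2})\Big).\tag{10}$$

Here $\psi_i=u_iD\big/\big(d\,s_ts_{t+1}\sum_{j\sim i}v_j^2y_j(z)^2\big)\asymp1$, which does not depend on $x$. Set $\psi_i=0$ on $H$.

For item 3 and distinct $i,l\in L$, let $Q_{il}=\psi_iu_l\sum_{j\sim i,\,j\sim l}v_j^2\omega_j^2/(dD)$. For $i\in H$ and $l\in L$, let $Q_{il}=J_{il}/d$. Set all other entries to zero. The diagonal entry and the entries with $l\in H$ contribute $\tilde O(1)$ to each absolute row sum of $J$. Together with (10), this gives the error bound and the claims on $L\times L$.

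It remains to bound the absolute row sums of $Q$ for $i\in H$. Expanding the square and using (1) gives $[(u_i-2x_i'y)^2]_i=u_i^2$. By Cauchy–Schwarz and (9), $\sum_j|A'_{ij}|=O(\sqrt d)$. Since $\sum_{l\in L}|A_{jl}|=O(\sqrt d)$, item 3 follows.

For item 1, consider a matrix supported on $\Omega$ with entries bounded by $b$. Its spectral norm is $O(b\sqrt{dD})$, and it is $\tilde O(b\sqrt D)$ if the matrix is supported on special rows. Passing from $\|\cdot\|_2$ to $\|\cdot\|$ multiplies the norm of $A$ by $\sqrt{d/D}$ and the norm of $A'$ by $\sqrt{D/d}$. So (10) and item 3 of Lemma 2.1 give

$$A=\sqrt d\,\omega\langle u_L,\cdot\rangle+E_1,\qquad A'=\sqrt d\,\psi\langle v^2\omega,\cdot\rangle+E_2,\qquad\|E_1\|,\|E_2\|=\tilde O(1).$$

Let $\kappa=\langle v^2\omega,\omega\rangle\asymp1$. Let $a$ and $a'$ be the averages of $E_2\omega$ and $E_1^*(v^2\omega)$ along the segment. Multiplying out and averaging, we find that $J$ differs from

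$$d\,\Big(\kappa\psi+\frac a{\sqrt d}\Big)\Big\langle u_L+\frac{a'}{\kappa\sqrt d},\ \cdot\ \Big\rangle$$

by an operator of norm $\tilde O(1)$. This is item 1 with $\phi=\kappa\psi$. ∎

### 4.2 Emergence of the signal

Given a trajectory $x_{t+1}=F(x_t)$, put $\delta_t=(x_t-z_t)/\rho_t$. Its *exit time* $t_*$ is the first time at which $x_t$ is not close.

**Lemma 4.3.** *Suppose that $\|\delta_0\|_\infty\le\nu$ and $t_*\le T$. Then $t_*\ge c\log n/\log d$. Moreover, there is $\theta$ with $K^2/d\le|\theta|=O(K^2)$ such that $\|\delta_{t_*}\|_\infty=|\theta|$ and $\delta_{t_*,i}\asymp\theta$ for all $i\in L$.*

*Proof.* For $t<t_*$, Lemmas 4.1 and 4.2 give $\delta_{t+1}=J_t\delta_t+e_t$ with $\|e_t\|_\infty\le\nu$. In particular, $\|\delta_{t+1}\|_\infty\le O(d)\|\delta_t\|_\infty+\nu$. This proves the lower bound on $t_*$ and shows that $\|\delta_{t_*}\|_\infty=O(K^2)$.

*Growth in the mean square.* Put $\Lambda_1=K\Lambda$. Call step $t<t_*$ *fast* if $\|\delta_{t+1}\|>\Lambda_1\max\{\|\delta_t\|,\nu\}$. After a fast step, item 1 of Lemma 4.2 shows that for some scalar $\alpha$,

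$$\delta_{t+1}=\alpha\phi+e,\qquad\|e\|=o(|\alpha|).\tag{11}$$

We have $\langle u_L,\phi\rangle\asymp1$. So if $t+1<t_*$, the same item gives $\|\delta_{t+2}\|\asymp d\|\delta_{t+1}\|$, and step $t+1$ is fast too.

Let $t_0$ be the first fast step, or $t_0=t_*$ if there is none. Put $\nu_t=\Lambda_1^t\nu$. Let $\gamma_t=0$ for $t\le t_0$ and $\gamma_t=\|\delta_t\|$ for $t>t_0$. We have shown that, up to the exit time,

$$\|\delta_t\|\le\nu_t+\gamma_t,\qquad\gamma_{t+1}\ge cd\,\gamma_t .$$

*Passing to the maximum.* For $0\le k\le r$, put $N_k(t)=\|P^k|\delta_t|\|_\infty$. Lemma 2.1 gives $N_r(t)\le2\|\delta_t\|$. For $k<r$, item 2 of Lemma 4.2 gives

$$N_k(t+1)\le\Lambda N_k(t)+\Lambda d\,N_{k+1}(t)+2\nu .$$

Induction on $t$ now shows that $N_k(t)\le2d^{r-k}\nu_t+2\Lambda_1^{r-k}\gamma_t$. The induction uses $3\Lambda\le\Lambda_1$ for the first term and $\Lambda+d/K\le cd$ for the second. We have $\Lambda_1^T=n^{O(\eta)}$ and $d\le n^\eta$. So for small $\eta$ and all $t\le t_*$, we get $\nu_t\le n^{-\varepsilon/4}$ and

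$$\|\delta_t\|_\infty\le n^{-\varepsilon/4}+d^{1/4}\gamma_t.\tag{12}$$

*The direction at the exit time.* By (12), $\|\delta_{t_*}\|\ge d^{-2}$. Put $t_1=t_*-r-1$, which is positive for small $\eta$. Since $\|\delta_{t+1}\|\le O(d)\|\delta_t\|+\nu$, we have $\|\delta_{t_1}\|\ge d^{-r-4}>n^{-\varepsilon/4}$. Thus $t_1>t_0$. So $\delta_{t_1}$ has the form (11), and (12) gives $\|\delta_{t_1}\|_\infty=O(d^{1/4}|\alpha|)$. Applying item 3 of Lemma 4.2 in each of the remaining steps, we obtain

$$\delta_{t_*}=d^{r+1}Q_{t_*-1}\cdots Q_{t_1}(\alpha\phi+e)+o(d^{r+1}|\alpha|)$$

in the maximum norm.

Consider the product of the $r$ rightmost matrices, restricted to $L$. It maps $\phi$ to a vector with entries $\asymp1$. Its own entries are $O(1/m)$, so it maps $e$ to a vector with entries $O(\|e\|)=o(|\alpha|)$. Applying the last matrix, we conclude that $\delta_{t_*,i}\asymp d^{r+1}\alpha$ on $L$ and $\delta_{t_*,i}=O(d^{r+1}|\alpha|)$ on $H$. Take $\theta=\mathrm{sign}(\alpha)\|\delta_{t_*}\|_\infty$. ∎

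The next lemma will show that the exit time is almost always at most $T$.

**Lemma 4.4.** *Let $x_t$ and $\hat x_t$ be trajectories that are close at all times $t\le T$. Suppose that $x_{0,i}-\hat x_{0,i}\asymp a$ for all $i$. Then $|a|=O(n^{-3})$.*

*Proof.* Put $\delta_t=(x_t-\hat x_t)/\rho_t$, so that $\delta_{t+1}=J_t\delta_t$. Initially $|\langle u_L,\delta_0\rangle|\asymp\|\delta_0\|\asymp|a|$. The argument for (11), with $\nu$ replaced by zero, shows that $\|\delta_{t+1}\|\ge cd\|\delta_t\|$ in every step. Now $(cd)^T\ge n^3$, while $\|\delta_T\|\le1$. ∎

## 5 The dynamics after the signal emerges

### 5.1 Alignment of the ordinary rows

One step after the exit time, the ordinary rows agree in sign and are comparable in size. Since $F$ is odd, it is enough to treat $\theta>0$.

**Lemma 5.1.** *In Lemma 4.3, suppose that $\theta>0$. Then there is $\sigma$ with $0<\sigma\le\sqrt d\,s_{t_*}$ such that $x_{t_*+1,i}\asymp\sigma$ for all $i\in L$.*

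*Proof.* Drop the index $t_*$ and write $y=y(x)$. Fix $i\in L$. Recall that all but an $o(1)$ fraction of the columns $j\sim i$ are clean.

Suppose first that $\theta\le K^2/\sqrt d$. By (9), $B_j(x)=(1+O(\theta))B_j(z)$. Therefore

$$y_j-y_j(z)=\frac{\sum_{l\in S_j\cap L}u_l(x_l-z_l)}{B_j(x)}+o(\theta/s).$$

The error term covers the special rows and the change in the denominator. The right side is $\asymp\theta/s$ on clean columns and $O(\theta/s)$ on all columns. By Lemmas 3.1 and 4.1, $[y(z)]_i=O(K/(ds))=o(\theta/s)$. Hence $[y]_i\asymp\theta/s$.

The quantity $[y^2]_i^{1/2}$ is at least $[y]_i$. It also differs by $O(\theta/s)$ from $[y(z)^2]_i^{1/2}\asymp1/(\sqrt d\,s)$. So $[y^2]_i\asymp(1/d+\theta^2)/s^2$, and we may take $\sigma=s\theta/(1/d+\theta^2)$.

Suppose next that $\theta>K^2/\sqrt d$. By Lemma 4.1, $\sum_{S_j\cap L}u_lx_l\asymp d\theta s$ for every $j$. Cauchy–Schwarz and the triangle inequality, used as in the first case, give $\sum_{S_j\cap L}x_l^2\asymp ds^2(1+\theta^2)$. Put $\sigma=s(1+\theta^2)/\theta$. Then $y_j\asymp1/\sigma$ on clean columns.

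In any column, the special rows in the numerator contribute at most

$$\Big(|S_j\cap H|\Big/\sum_{l\in S_j\cap L}x_l^2\Big)^{1/2}=o(1/\sigma)$$

to $|y_j|$. So $y_j=O(1/\sigma)$ on all columns, and $F(x)_i\asymp\sigma$. In both cases $\sigma\le\sqrt d\,s$. ∎

Once aligned, the ordinary rows remain aligned, whatever values the special rows take.

**Lemma 5.2.** *Suppose that the numbers $\alpha_i=x_i/u_i$, for $i\in L$, are positive and within a factor $O(1)$ of each other. Then the same holds for all later iterates, with a constant independent of time. Each step multiplies $\max_L\alpha_i$ by at most $1+O(\beta)$. If $H=\emptyset$, then $\max\alpha_i/\min\alpha_i=1+O(e^{-ct})$ after $t$ further steps.*

*Proof.* Let $\kappa\ge2$ be a constant bounding the initial ratio. Consider any iterate whose ratio is at most $2\kappa$. On a clean column,

$$\frac1{y_j}=\frac{\sum_{l\in S_j}u_lx_l\,\alpha_l}{\sum_{l\in S_j}u_lx_l}$$

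is a convex combination of the $\alpha_l$ with weights $\asymp1/d$. On every column, $|y_j|\le2\sqrt{|S_j|/B_j(x)}=O(1/\min_L\alpha_l)$.

By (1), the new value of $\alpha_i$ is therefore $1+O(\beta)$ times a convex combination of the numbers $1/y_j$ over clean columns $j\sim i$. The weights are proportional to $v_j^2y_j^2$, so they are $\asymp1/D$. Thus the new vector equals $(1+O(\beta))W\alpha$ entrywise, where $W$ is stochastic and $W\ge cP_0$. This gives the bound on the maximum. It also shows that a ratio of at most $\kappa$ stays below $2\kappa$ for the next $r$ steps.

By Lemma 2.1, a product of $r$ such matrices $W$ has all entries at least $c/m$. It therefore shrinks $\max\alpha_i-\min\alpha_i$ by a factor $1-c$, without decreasing the minimum. So $r$ steps turn a ratio $1+a\le\kappa$ into a ratio of at most $1+(1-c)a+O(\beta)$. This is again at most $\kappa$, because $\beta=o(1)$. When $H=\emptyset$, the term $O(\beta)$ is absent. ∎

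### 5.2 The trap

**Lemma 5.3.** *In setting (2), let $\sigma=\max_{l\in L}|x_l|$. Let $i\in H$ satisfy $x_i=-R$, where $R\ge10d\sigma$. Then $F(x)_i\le-R/2$. If in addition $x_l\asymp\sigma$ for all $l\in L$, then*

$$F(x)_i\le-10d\,\max_{l\in L}F(x)_l .$$

*Proof.* Put $\zeta=d\sigma/R\le1/10$, and put $f_j=x_iy_j(x)$ for $j\sim i$. By (1),

$$F(x)_i/x_i=u_i[f]_i/[f^2]_i .$$

Call $j\sim i$ *private* if $S_j\cap H=\{i\}$. On a private column,

$$f_j=\frac{u_i-R^{-1}\sum_{l\in S_j\cap L}x_l}{1+R^{-2}\sum_{l\in S_j\cap L}x_l^2}\ \in\ [1,\ u_i+0.11],\tag{13}$$

because $u_i\ge\sqrt2$. On any other column $j\sim i$, Cauchy–Schwarz gives $|f_j|\le2\sqrt{|S_j\cap H|}+1$. By item 2 of Lemma 2.1, these columns contribute $O(\beta)$ to both $[f]_i$ and $[f^2]_i$. Hence

$$\frac{F(x)_i}{x_i}\ \ge\ (1-O(\beta))\,\frac{u_i}{\max_{j\text{ private}}f_j}.$$

This is at least $1/2$, which proves the first claim.

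Now let $x_l\asymp\sigma$ on $L$. Then (13) gives $f_j\le u_i-c\zeta$ on private columns. So $R$ is multiplied by at least $(1-O(\beta))(1+c\zeta)$. By Lemma 5.2, $\sigma$ is multiplied by at most $1+O(\beta)$. The new value of $\zeta$ is therefore at most

$$(1+O(\beta))\,\frac{\zeta}{1+c\zeta}\ \le\ \frac{1+O(\beta)}{10+c}\ \le\ \frac1{10}.\qquad∎$$

## 6 Failure and convergence of plain ALS

To apply Lemma 4.4 we shift the starting point by a tiny random amount. The following lemma is proved in Appendix A.3.

**Lemma 6.1.** *For either choice of initialized factor, one can define a vector $z_0$ as in Section 3 and starting points $x_0(\tau)$, for $\tau\in[0,1]$, with the following properties.*

1. *For each $\tau$, the law of $(\Omega,x_0(\tau))$ is within $O(n^{-1/2})$ in total variation of the law of $(\Omega,aX_0)$, where $a>0$ is a fixed scalar.*
2. *With high probability, $\|(x_0(\tau)-z_0)/\rho_0\|_\infty\le\nu$ and $x_0(\tau)_i-x_0(\tau')_i\asymp b\,(\tau-\tau')$ for all $i$ and all $\tau\neq\tau'$. Here $b\ge1/n$ is a fixed scalar.*

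Draw $\tau$ uniformly from $[0,1]$ and start from $x_0(\tau)$. Rescaling $X_0$ does not affect $X_tY_t^\top$, so it suffices to prove Theorems 1.1 and 1.4 for this start. By Lemma 4.4, the set of $\tau$ for which $t_*>T$ has diameter $O(n^{-2})$. So with high probability $t_*\le T$, and Lemma 4.3 applies. Negating both $x_t$ and $z_t$ if necessary, we assume that $\theta>0$. By Lemmas 5.1 and 5.2, the ordinary coordinates are positive and comparable at all times $t>t_*$.

### 6.1 Proof of Theorem 1.1

Take the matrix (2). Since $\log n\ge\log^{10}d$, Lemma 4.3 gives $t_*\ge c\log^9d\ge t_{\min}$. Put $s=s_{t_*}$. By Lemma 3.2 there is a set $H^-$ of at least $|H|/(3\log n)$ special rows with $z_{t_*,i}\le-d^3s$.

For these rows, $|x_{t_*,i}-z_{t_*,i}|=O(K^2)\rho_{t_*,i}=o(|z_{t_*,i}|)$. The ordinary coordinates of $x_{t_*}$ are $O(K^2s)$. The first part of Lemma 5.3 gives $x_{t_*+1,i}\le-d^3s/4$ on $H^-$. By Lemma 5.1, the ordinary coordinates of $x_{t_*+1}$ are $O(\sqrt d\,s)$. So the second part of Lemma 5.3 applies at time $t_*+1$, and by induction at every later time. With $\sigma_t=\max_{l\in L}x_{t,l}$, we obtain

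$$x_{t,i}\le-10d\,\sigma_t\qquad\text{for all }i\in H^-\text{ and all }t>t_* .$$

At least $n/2$ columns are clean, and they satisfy $Y_{t,j}\ge1/\sigma_t$. For these columns and $i\in H^-$, the $(i,j)$ entry of $X_tY_t^\top$ is at most $-10d$. Therefore

$$\|X_tY_t^\top-M\|_F^2\ \ge\ \frac{\beta m}{3d\log n}\cdot\frac n2\cdot100d^2\ \ge\ 4d^{2/3}mn\ \ge\ d^{2/3}\|M\|_F^2 .$$

Since $t_*\le T<\log n$, the theorem follows. ∎

*Proof of Corollary 1.2.* Take $m=\lfloor n^{1-\varepsilon}\rfloor$ and $d=\exp(\log^{1/10}n)$. Append $n-m$ zero rows to the matrix (2). The coherence is $\mu\asymp n/m$, and the expected sample size is $pn^2\asymp\mu nd$. If the column factor is initialized, the new coordinates vanish in every iterate and do not affect the others. So Theorem 1.1 applies. If the row factor is initialized, use the transposed matrix. ∎

### 6.2 Proof of Theorem 1.4

Here $H=\emptyset$. For $t>T$, Lemma 5.2 shows that the numbers $\alpha_i=x_{t,i}/u_i$ agree up to a factor $1+O(e^{-c(t-T)})$. Each $1/y_j(x_t)$ is a convex combination of them. Hence

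$$(X_tY_t^\top)_{ij}/M_{ij}=\alpha_i\,y_j(x_t)=1+O(e^{-c(t-T)})$$

for all $i$ and $j$. ∎

## 7 Alternating least squares with fresh samples

With fresh samples a coordinate no longer feeds back on itself, and incoherence is restored in every step.

*Proof of Theorem 1.3.* We treat the two least squares steps together. Let $x$ be the current factor and $x'$ the next one. Let $a$ and $a'$ be the corresponding true factors. Then

$$x_j'=a_j'\,\frac{\sum_{l\in S_j}a_lx_l}{\sum_{l\in S_j}x_l^2},$$

where the $S_j$ are independent random sets of expected size $k\in\{d,D\}$, and they are independent of $x$. Each concentration statement below fails with probability at most $n^{-10}$, which is enough for all union bounds.

*Incoherence.* Put $s=\|x\|$, $s'=\|x'\|$ and $\chi=\langle a,x\rangle/s$. Suppose that $\|x\|_\infty\le s\log n$, as holds at the start. By Bernstein's inequality,

$$\sum_{l\in S_j}x_l^2=(1+o(1))ks^2,\qquad\sum_{l\in S_j}a_lx_l=ks(\chi+e_j),\qquad|e_j|=O\big(\sqrt{\log(n)/k}\big).$$

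The $e_j$ are independent and centered, with variance $\asymp1/k$. By Hoeffding's inequality, after truncation, the average of $(\chi+e_j)^2$ is $\asymp\chi^2+1/k$. Hence

$$x_j'=(1+o(1))\,a_j'(\chi+e_j)/s,\qquad ss'\asymp|\chi|+k^{-1/2},\qquad\|x'\|_\infty=O(\sqrt{\log n})\,s'.\tag{14}$$

So the supposition holds in every step. Call $x$ *decided* if $|\chi|\ge d^{-1/3}$. In that case the ratios $x_j'/a_j'$ all agree up to a factor $1+o(1)$.

*Some iterate is decided.* Run the algorithm, with common samples, from the $n$ starting points $\xi+(i/n^2)\mathbf 1$ for $1\le i\le n$, where $\xi$ is standard Gaussian. Each of these starts is within $n^{-1/2}$ of the Gaussian law in total variation.

Consider undecided iterates $x$ and $\hat x$ of two runs, with $s=\|x\|\ge\|\hat x\|$. Suppose that the entries of $\Delta=x-\hat x$ have a common sign and are within a factor 3 of each other. This holds at the start. Then $\|\Delta\|_\infty\asymp|\langle a,\Delta\rangle|\le2d^{-1/3}s$. So along the whole segment from $\hat x$ to $x$, the denominators are $(1+o(1))ks^2$, and all products $x_lx_j'$ are $o(1)$.

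We have $\partial x_j'/\partial x_l=(a_j'a_l-2x_lx_j')/\sum_{l'\in S_j}x_{l'}^2$ for $l\in S_j$. Integrating along the segment and applying Bernstein's inequality to $\Delta$ gives

$$\Delta_j'=(1+o(1))\,a_j'\langle a,\Delta\rangle/s^2 .$$

So $\Delta'$ again satisfies the supposition. By (14), it also satisfies $\|\Delta'\|/s'\ge cd^{1/3}\|\Delta\|/s$.

The ratio $\|\Delta\|/s$ is initially at least $cn^{-2}$, and it is below 1 while both runs are undecided. So after $O(\log n)$ steps, at most one of the $n$ runs has never been decided. Averaging over $i$, we see that a Gaussian start reaches a decided iterate within $O(\log n)$ steps with high probability.

*Convergence.* Up to a global sign, suppose now that all ratios $x_l/a_l$ lie in $[\sigma,(1+b)\sigma]$, where $\sigma>0$ and $b\le1$. Then

$$\frac{a_j'}{x_j'}=\sigma+\frac{\sum_{l\in S_j}a_lx_l\,(x_l/a_l-\sigma)}{\sum_{l\in S_j}a_lx_l}\ \in\ [\sigma,(1+b)\sigma].$$

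So every entry of $M$ is estimated with relative error at most $b$. By Bernstein's inequality, the fraction is within $o(b\sigma)$ of a number that does not depend on $j$. Thus $b$ is at least halved in each step, and $O(\log(2/\delta))$ further steps suffice. ∎

## References

- [CCFM19] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.*, 2019.
- [CLC19] Y. Chi, Y. M. Lu, Y. Chen. Nonconvex optimization meets low-rank matrix factorization: an overview. *IEEE Trans. Signal Process.*, 2019.
- [CLY26] J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
- [DC20] L. Ding, Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Trans. Inf. Theory*, 2020.
- [GG11] N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.
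- [GLM16] R. Ge, J. D. Lee, T. Ma. Matrix completion has no spurious local minimum. *NeurIPS*, 2016.
- [GM16] D. Gamarnik, S. Misra. A note on alternating minimization algorithm for the matrix completion problem. arXiv:1602.02164.
- [Har14] M. Hardt. Understanding alternating minimization for matrix completion. *FOCS*, 2014. arXiv:1312.0925.
- [Hari26] E. Hariri. Optimal matrix completion. arXiv:2611.40571.
- [HW14] M. Hardt, M. Wootters. Fast matrix completion without the condition number. *COLT*, 2014.
- [JGN+17] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- [JN15] P. Jain, P. Netrapalli. Fast exact matrix completion with finite samples. *COLT*, 2015.
- [JNS13] P. Jain, P. Netrapalli, S. Sanghavi. Low-rank matrix completion using alternating minimization. *STOC*, 2013.
- [KC23] D. Kim, H. W. Chung. Rank-1 matrix completion with gradient descent and small random initialization. *NeurIPS*, 2023.
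- [Kes12] R. H. Keshavan. *Efficient algorithms for collaborative filtering.* PhD thesis, Stanford University, 2012.
- [KLL+23] J. A. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. *FOCS*, 2023.
- [LS23] K. Lee, D. Stöger. Randomly initialized alternating least squares: fast convergence for matrix sensing. *SIAM J. Math. Data Sci.*, 2023.
- [MF24] J. Ma, S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. *COLT*, 2024.
- [SL16] R. Sun, Z.-Q. Luo. Guaranteed matrix completion via non-convex factorization. *IEEE Trans. Inf. Theory*, 2016.
- [Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [YCT+26] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

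## A Large deviation bounds

Besides the scalar inequalities of Chernoff, Hoeffding, Bernstein and McDiarmid, we use the following form of the matrix Bernstein inequality [Tro12]. Let $Z_j$ be independent centered random matrices with at most $n$ rows and columns. Suppose that $\|Z_j\|_2\le R$, and that $\|\sum\mathbb EZ_jZ_j^\top\|_2$ and $\|\sum\mathbb EZ_j^\top Z_j\|_2$ are at most $V$. Then with probability at least $1-n^{-10}$,

$$\Big\|\sum_jZ_j\Big\|_2=O\big(\sqrt{V\log n}+R\log n\big).$$

### A.1 Proof of Lemma 2.1

Item 1 follows from Chernoff bounds, since $|S_j\cap H|$ is binomial with mean at most one. For item 2, condition on the columns observed in row $i$. The sum is then binomial with mean $O(\beta D)$, and $\beta D\ge n^\varepsilon$ unless $H$ is empty. Item 3 is the matrix Bernstein inequality with $V=D$ and $R=1$.

The row sums in item 4 follow from item 1. For the powers, write

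$$dD\,P=\sum_jG_j,\qquad G_j=\mathbf 1_{S_j}\mathbf 1_{S_j}^\top-\mathrm{diag}(\mathbf 1_{S_j}).$$

Replace $G_j$ by zero on the negligible event $|S_j|>2d$. Then $\|G_j\|_2\le2d$, and $\mathbb EG_j^2$ is a nonnegative symmetric matrix with row sums at most $4pd^2$. Put $\Pi=\mathbf 1\mathbf 1^\top/m$ and $E=P-\Pi$. Since $\mathbb EP=\Pi-I/m$, the matrix Bernstein inequality gives

$$\|E\|_2=O\big(\sqrt{\log(n)/D}+1/m\big)\le\nu .$$

Now expand

$$P^r=E^r+\sum_{k=0}^{r-1}E^k\,\Pi\,P^{r-1-k}.$$

The entries of $E^r$ are at most $\nu^r\le n^{-2}$ in absolute value. The term with $k=0$ has entries $(1+o(1))/m$, because $P$ is symmetric with row sums $1+o(1)$. The other terms have entries $o(1/m)$, because $\|E\mathbf 1\|_\infty=o(1)$ and $E$ has bounded absolute row sums.

Finally, the set of clean columns depends only on the observations in special rows. Given this set, the observations in ordinary rows and clean columns form an independent sample of rate $p$ from a $(1-o(1))m\times(1-o(1))n$ matrix. So the same argument applies to $P_0$. ∎

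### A.2 Proof of Lemma 4.1

Condition on the magnitudes of the sign-averaged trajectory, and assume that they satisfy Lemma 3.1. The signs and $\Omega$ remain independent. Fix $t$ and drop it from the notation.

Each $S_j$ is typical except with negligible probability. Given $S_j$, Hoeffding's inequality over the signs bounds $|\sum_{l\in S_j}u_lz_l|$ by $O(\sqrt{B_j(z)\log n})$. The same argument applies to $S_j\cap L$. This proves item 1.

For item 2, fix a row $i$ and its sign. For a set $S\ni i$, put

$$f(S)=\sqrt d\,\rho_i\,\frac{\sum_{l\in S}u_lz_l}{\sum_{l\in S}z_l^2}\ \mathbf 1[S\text{ is typical}].$$

By Cauchy–Schwarz and (9), $|f|=O(\sqrt d)$. Condition on the set of columns $j\sim i$. The corresponding sets $S_j$ are independent, and each has the law of $S$ conditioned on $i\in S$. So for $k=1,2$, Hoeffding's inequality gives

$$[f(S_j)^k]_i=\mathbb E_if^k+O\big(d\sqrt{\log(n)/D}\big).$$

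Changing the sign of one row $l\ne i$ changes $\mathbb E_if^k$ by $O(pd)$. By McDiarmid's inequality, $\mathbb E_if^k$ is within $O(d^2\sqrt{\log(n)/m})$ of its average over these signs. Up to negligible errors, the two averages are

$$\sqrt d\,\rho_i\,u_iz_i\,\mathbb E_i[1/B]\qquad\text{and}\qquad d\rho_i^2\,\mathbb E_i[\bar w/B].$$

Both are $O(1)$ by (9). The second is also bounded below, because with probability $1-o(1)$ the set $S$ is typical and contains no special row other than $i$, in which case $B=O(d\rho_i^2)$. This proves that $[y(z)^2]_i\asymp1/(d\rho_i^2)$.

Substituting both estimates in (1) and comparing with (4), we get

$$|F(z)_i-g_iz_i|=O(d^3n^{-\varepsilon/2})\,\rho_i=o(\nu\rho_i).$$

Each deviation bound above fails with probability at most $n^{-10}$. A union bound over $i$, $j$ and $t$ completes the proof. ∎

### A.3 Proof of Lemma 6.1

With high probability $\rho_{0,i}\asymp1$ for all $i$. We also use the fact that shifting a standard Gaussian vector changes its law, in total variation, by at most the Euclidean length of the shift.

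If the row factor is initialized, take $z_0=\xi$, $x_0(\tau)=\xi+(\tau/n)\mathbf 1$ and $b=1/n$. Both claims are immediate.

Suppose instead that the column factor is initialized, with a standard Gaussian vector $\zeta\in\mathbb R^n$. Put $\zeta(\tau)=\zeta+(\tau/n)v$ and $V=p\sum_jv_j^2\asymp D$. Define

$$x_0(\tau)_i=\frac D{\sqrt V}\cdot u_i\,\frac{\sum_{j\sim i}v_j\zeta_j(\tau)}{\sum_{j\sim i}\zeta_j(\tau)^2}.$$

Then item 1 holds with $a=D/\sqrt V$. With high probability, for all $i$ and $\tau$, the sum in the denominator is $D+O(\sqrt{D\log n})$ and the sum in the numerator is $O(\sqrt{D\log n})$. Differentiating in $\tau$ gives $\partial_\tau x_0(\tau)_i\asymp b$, where $b=\sqrt D/n\in[n^{-1},n^{-1/2}]$.

It remains to compare $x_0(0)$ with a vector $u\xi$. Given $\Omega$, the vector with entries $V^{-1/2}\sum_{j\sim i}v_j\zeta_j$ is centered Gaussian, with covariance

$$\Sigma_{il}=V^{-1}\sum_{j\sim i,\,j\sim l}v_j^2 .$$

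Write this vector as $\Sigma^{1/2}\xi$, where $\xi$ is standard Gaussian given $\Omega$ and hence independent of $\Omega$.

By Chernoff bounds, $\Sigma_{ii}=1+O(\sqrt{\log(n)/D})$, and the off-diagonal entries are $O(p+\log(n)/D)$. Each row of $\Sigma$ sums to $O(d)$. So each row of $\Sigma-I$ has squared Euclidean length $O(d^2n^{-\varepsilon})$. The same bound holds for $\Sigma^{1/2}-I$, because $(\Sigma^{1/2}-I)^2\preceq(\Sigma-I)^2$. Hence, with high probability,

$$\|\Sigma^{1/2}\xi-\xi\|_\infty=O\big(dn^{-\varepsilon/2}\sqrt{\log n}\big)=o(\nu).$$

This proves item 2 with $z_0=u\xi$. ∎
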